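# On the groups whose orbits can be untangled by pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks and the visual cortex are believed to untangle object manifolds by flattening them, through repeated local pooling over a group $G$ of transformations. We determine for which groups this is possible. If $G$ is a connected Lie group, pooling can make the orbits arbitrarily straight, flat and disentangled if and only if $G$ is simply connected and solvable. For the other connected Lie groups, no map of any kind can straighten them. Iterating one symmetric local window succeeds if and only if $G$ is simply connected and nilpotent, at the sharp rate $n^{-1/2}$ in the depth $n$. Dilations can be untangled by iteration only if the window drifts towards coarser scales, and we characterize when such a drift suffices. If $G$ is countable, pooling can straighten the orbits if and only if $G$ is amenable and left-orderable.

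## 1. Introduction

Is a more invariant representation also a flatter one? The transformed copies of an image form a highly curved manifold, and DiCarlo and Cox (2007) conjectured that the ventral stream untangles such manifolds by a succession of local flattening steps. Bécigneul (2017) proposed pooling as the mechanism. He showed that averaging over part of a Lie group contracts the orbits, and derived a curvature bound in the bi-invariant case. However, an orbit can shrink without changing shape, and that bound does not separate the two effects. Approximate invariance is a first-order property, which pooling achieves exactly on amenable groups. Flattening requires second differences to be small *relative to first differences*.

What is known about this second-order question? Straightness of trajectories has been used as a training objective (Goroshin et al., 2015), probed in networks with pooling (Hénaff and Simoncelli, 2016) and measured in human perception (Hénaff et al., 2019). Theory has mostly produced obstructions to exact versions of it. Exact disentanglement meets topological obstacles (Bouchacourt et al., 2021) and requires commuting factors (Qiu, 2022). A group with an invariant metric in which all cyclic subgroups are exactly straight is abelian (Polymath, 2018). On the positive side, iterated averaging on a finitely generated amenable group produces harmonic orbits in the limit (see Erschler and Ozawa, 2018), which controls an average of the second differences. To our knowledge, it was not known which groups allow *approximate* straightening, by pooling or otherwise.

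Which groups can then be untangled? We find that commutativity is unnecessary and that amenability is insufficient. For connected Lie groups, pooling succeeds whenever any encoder does, namely on the simply connected solvable groups. The progressive and local form of the conjecture has a different answer. Symmetric pooling works only on nilpotent groups, so it already fails for translations and dilations, where a pyramid succeeds. For countable groups, the missing ingredient is an invariant order.

We first recall some background, then state the theorems and apply them to the usual groups of vision. The proofs are in Appendix A, and the results we quote are in Appendix B.

## 2. Some background material

### 2.1 Groups and geometry

Throughout, $G$ is a nontrivial countable group or connected Lie group, with a left Haar measure. It acts on $L^2(G)$ by $L_gu(x)=u(g^{-1}x)$. A group is *left-orderable* if it has a left-invariant total order. It is *locally indicable* if every nontrivial finitely generated subgroup maps onto $\mathbb Z$.

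In the Lie case we fix a Euclidean norm $|\cdot|$ on the Lie algebra $\mathfrak g$, and write $d(g)$ for the left-invariant distance from $e$ to $g$. For a vector $u$ in an orthogonal representation $\pi$, put $Xu=\frac{d}{ds}\big|_{s=0}\pi(\exp sX)u$. The tangent space of the orbit is $\mathfrak gu$, and
$$X\pi(h)u=\pi(h)\,(\mathrm{Ad}(h^{-1})X)u.$$
Complex Hilbert spaces are regarded as real ones.

Let $G$ be simply connected and solvable. A *flag* is a chain of ideals $\mathfrak g=\mathfrak g_1\supset\dots\supset\mathfrak g_{m+1}=0$ with abelian quotients, together with a Euclidean norm, such that $\mathrm{Ad}(g)$ acts on $\mathfrak g_i/\mathfrak g_{i+1}\cong\mathfrak a_i:=\mathfrak g_i\ominus\mathfrak g_{i+1}$ as $c_i(g)\rho_i(g)$, with $c_i(g)>0$ and $\rho_i(g)$ orthogonal. We call the $c_i$ the *dilation factors*. By Lie's theorem, any composition series gives a flag with $\dim\mathfrak a_i\le2$.

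We write $X=\sum X_i$ with $X_i\in\mathfrak a_i$, $\rho=\bigoplus\rho_i$, and $\dot\rho$ for the derivative of $\rho$. The connected subgroups $G_i$ with Lie algebras $\mathfrak g_i$ are closed, each $G_i/G_{i+1}$ is a vector group, and $\rho_i$ is trivial on $G_i$. The map $X\mapsto\exp X_1\cdots\exp X_m$ is a diffeomorphism from $\mathfrak g$ to $G$.

### 2.2 Feature maps and pooling

In *I*-theory (Anselmi et al., 2016) and in group convolutional networks (Cohen and Welling, 2016), an image $f$ is first turned into a nonnegative function $F(g)=\eta(\langle f,g\tau\rangle)$ on the group, where $\tau$ is a template and $\eta$ a nonlinearity. Transforming $f$ translates $F$ on the left. We assume that $F$ has compact support and normalize its mass. Thus a *feature* is an element of the set $\mathcal P(K)$ of probability measures on some compact $K\subset G$.

A *window* is a compactly supported probability density $\mu\in L^2(G)$. Pooling is the map
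$$\Phi_\mu(F)=F*\mu=\int L_h\mu\,dF(h).$$
If $G$ is unimodular and $\mu$ is uniform on $G_0^{-1}$, then $\Phi_\mu(F)(g)$ is the average of $F$ over $gG_0$. This is the averaging of Bécigneul (2017), applied to feature maps on the side that commutes with the group action. Pooling $n$ times with $\nu$ amounts to pooling once with $\nu^{*n}$.

## 3. Main results: formal framework and theorems

Let $(\mu_n)$ be a sequence of windows, and write $u=\Phi_{\mu_n}(F)$. Each limit below is required to hold uniformly over $F\in\mathcal P(K)$, for every compact $K$. The derivatives must exist and the denominators must be nonzero for large $n$.

* The sequence **straightens** if
$$\sup_{t\in K\setminus\{e\}}\frac{\|(L_t-1)^2u\|}{\|(L_t-1)u\|}\to0.$$
The ratio equals $2\sin(\theta/2)$, where $\theta$ is the angle between consecutive steps of the trajectory $u,L_tu,L_t^2u,\dots$ This angle is the curvature used by Hénaff et al. (2019).

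* It **flattens** if
$$\beta(u):=\sup_{|E|=1,\ X\ne0}\frac{\operatorname{dist}(EXu,\mathfrak gu)}{\|Xu\|}\to0.$$
The numerator is the norm of the second fundamental form, so $\beta$ is the speed at which the tangent space turns.

* It **disentangles** if, for each nonzero $X\in\mathfrak g$,
$$\left\|\frac{Xu}{\|Xu\|}-\frac{X\mu_n}{\|X\mu_n\|}\right\|\to0.$$
Each generator then moves the representation in one direction, whatever the feature and its pose.

The last two notions concern Lie groups. The sequence **untangles** if it has all three properties. None of them is affected by rescaling the representation.

To compare pooling with arbitrary encoders, let $K\subset G$ be finite. Call a map $\Psi$ from $G$ to a normed space *$(K,\varepsilon)$-straight* if $\Psi(t)\ne\Psi(e)$ for $t\in K\setminus\{e\}$ and
$$\|\Psi(t^2g)-2\Psi(tg)+\Psi(g)\|\le\varepsilon\|\Psi(tg)-\Psi(g)\|\qquad(t,g\in K).$$
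Here $\Psi(g)$ stands for the response of any network to a fixed image transformed by $g$. Neither continuity nor equivariance is assumed. We say that $G$ is *straightenable* if such maps exist for all finite $K$ and all $\varepsilon>0$.

**Theorem 1.** *A countable group is straightenable if and only if it is locally indicable. It has a straightening sequence of windows if and only if it is amenable and left-orderable.*

*Proof:* See Appendix A.2.

Torsion is therefore not the only obstruction. The Hantzsche–Wendt group is a torsion-free crystallographic group in dimension three with finite abelianization, so no encoder straightens it.

**Theorem 2.** *For a connected Lie group $G$, the following are equivalent:*

1. *$G$ is simply connected and solvable;*
2. *some sequence of smooth windows untangles;*
3. *some sequence of windows straightens;*
4. *some sequence of windows disentangles;*
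5. *$G$ is straightenable.*

*Proof:* See Appendix A.4.

The windows depend only on $G$. They avoid the commutativity obstructions by making the successive quotients of a flag act at widely separated speeds, as in the collapsing of nilmanifolds (Gromov, 1978). No factor of variation is lost: the directions associated with a basis adapted to the flag stay uniformly linearly independent.

By the Gauss equation, the Riemann curvature operator of the orbit satisfies $\|R(E,E')\|\le2\beta^2|E||E'|$. Hence these windows send the curvature per unit area of the group to zero. For the affine and projective groups, no equivariant representation can do this.

**Proposition.** *Suppose that $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)$. There is $c>0$ such that the orbit of any $C^2$ vector $u$ in any orthogonal representation, with $X\mapsto Xu$ injective, satisfies $\sup_{|E|,|E'|\le1}\|R(E,E')\|\ge c$.*

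*Proof:* See Appendix A.4.

Can untangling be achieved progressively, by repeating a single layer? Call a bounded window $\nu$ *local* if $\|L_g\nu-\nu\|_1\le C\,d(g)$. Smooth windows are local, and so is the uniform density on a compact domain with Lipschitz boundary. Call $\nu$ *symmetric* if the measure $\nu(h)dh$ is invariant under inversion.

**Theorem 3.** *Let $\nu$ be a symmetric local window on a connected Lie group $G$, bounded below by a positive constant near $e$. Then $(\nu^{*n})$ untangles if and only if it disentangles, and this happens if and only if $G$ is simply connected and nilpotent. In that case all three errors are $O(n^{-1/2})$, and this rate is sharp for straightening.*

*Proof:* See Appendix A.6.

The obstruction for dilations is explicit. We show in Lemma 4 that iterating a local window can disentangle only if
$$\int c_i(h)^{-1}\nu(h)\,dh\le1\quad\text{for every dilation factor }c_i.$$
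So each layer must move, on average, towards coarser scales.

To see when such a drift suffices, let $G=\mathbb R^k\ltimes N$, where $N$ is simply connected and nilpotent and $\mathbb R^k$ acts on $\mathfrak n$ diagonalizably over $\mathbb C$. Then $\mathfrak n=\bigoplus_\alpha\mathfrak n_\alpha$, where the *weights* $\alpha$ are distinct real linear forms and $s\in\mathbb R^k$ acts on $\mathfrak n_\alpha$ as $e^{\alpha(s)}$ times a rotation. Assume that no weight is zero.

**Theorem 4.** *Such a group has a local window whose iterates untangle if and only if there is $s_0\in\mathbb R^k$ with $\alpha(s_0)>0$ for every weight $\alpha$. The window can then be chosen so that all three errors are $O(n^{-1/2})$.*

*Proof:* See Appendix A.7.

For the usual connected groups of vision, the theorems give the following answers.

| Group | Some windows untangle | Iterating some local window | Iterating a symmetric one |
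|---|---|---|---|
| Translations, with or without horizontal shears | yes | yes | yes |
| Translations and dilations; triangular affine maps | yes | yes | no |
| Translations and stretches $\mathrm{diag}(e^s,e^{-s})$ | yes | no | no |
| $SO(2)$, $SO(3)$, rigid motions, affine or projective maps | no | no | no |

For planar rigid motions, the example treated by Bécigneul (2017), the only obstruction is that rotations close up. The universal cover of this group can be untangled, although not by symmetric iteration.

## 4. Conclusion

Whether pooling untangles depends on the group. Amenability gives invariance, but straightening also needs an invariant order, and for Lie groups this singles out the simply connected solvable ones. Repeating a symmetric layer is enough only for nilpotent groups, and dilations require a pyramid.

Our positive results concern linear pooling of compactly supported nonnegative features, and Theorem 2 gives no bound on the size of the windows. The negative halves of Theorems 3 and 4 use disentangling. We do not know whether straightening alone forces the same conclusions.

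## Appendix A. Proofs

### A.1 Windows can imitate any orbit

For a vector $v$ in a continuous orthogonal representation $\pi$, put $\psi_v(g)=\|\pi(g)v-v\|^2$. If $\sigma,\sigma'$ are compactly supported real measures of total mass zero, then
$$\langle\pi(\sigma)v,\pi(\sigma')v\rangle=-\tfrac12\iint\psi_v(g^{-1}h)\,d\sigma(g)\,d\sigma'(h).\tag{1}$$

**Lemma 1.** *Let $G$ be amenable and noncompact.*

*(i) $\psi_v$ is a locally uniform limit of functions $\psi_\varphi$, with $\varphi\in L^2(G)$ nonnegative and compactly supported.*

*(ii) Let $G$ be a Lie group and $v$ a smooth vector. The Gram matrix of the vectors $Xv$ and $EXv$, for $E,X$ in a basis of $\mathfrak g$, is a limit of the corresponding matrices of nonnegative functions in $C_c^\infty(G)$.*

*Proof:* (i) Fix a compact set $K\ni e$ and $\delta>0$. We use the standard Gaussian construction. Let $\zeta$ be a measurable centered Gaussian process on $G$ with covariance $\langle\pi(h^{-1})v,\pi(h'^{-1})v\rangle$. Its variance is constant, and $\mathbb E|\zeta(g^{-1}h)-\zeta(h)|^2=\psi_v(g)$ for all $h$.

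Truncate $\zeta$ to $[-M,M]$ and add $M$. This gives a process $Z$ with values in $[0,2M]$, and for large $M$ we have $\mathbb E|Z(h)-M-\zeta(h)|^2\le\delta^2$ for all $h$. By amenability, there is a unit vector $\chi\ge0$ in $C_c(G)$ with $\|L_g\chi-\chi\|\le\delta/M$ on $K$. For $\phi=Z\chi$,
$$L_g\phi-\phi=(L_gZ-Z)\chi+(L_gZ)(L_g\chi-\chi).$$
Hence $|(\mathbb E\psi_\phi(g))^{1/2}-\psi_v(g)^{1/2}|\le4\delta$ on $K$.

By the law of large numbers in $C(K)$, the function $\mathbb E\psi_\phi$ is uniformly close on $K$ to $\frac1J\sum_j\psi_{\phi_j}$ for suitable samples $\phi_1,\dots,\phi_J$. Unitarily normalized right translations commute with $L$ and preserve positivity. As $G$ is noncompact, we can use them to make the sets $K\cdot\operatorname{supp}\phi_j$ disjoint. Then $\varphi=J^{-1/2}\sum_j\phi_j$ satisfies $\psi_\varphi=\frac1J\sum_j\psi_{\phi_j}$ on $K$.

(ii) Let $f$ be a smooth window. As its support shrinks to $e$, the derivatives of $\pi(f)v$ converge to those of $v$. For fixed $f$, these derivatives are $\pi(Xf)v$ and $\pi(EXf)v$, where $Xf$ and $EXf$ have integral zero. By (1) and (i), their Gram matrix is approximated by that of $f*\varphi$. $\square$

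### A.2 Proof of Theorem 1

**Lemma 2.** *Every straightenable group, countable or not, is locally indicable.*

The proof passes to a normalized limit, in the manner of Thurston (1974). The limit solves Jensen's equation (see Ng, 1990). Generation under the operation $xy^{-1}x$ was studied by Bergman (2020).

*Proof:* Let $\Gamma=\langle a_1,\dots,a_r\rangle$ be a nontrivial subgroup, with commutator subgroup $\Gamma'$, and let $W$ be its ball of radius $\max(2,r)$. Take $(K_n,1/n)$-straight maps $\Psi_n$, where the finite sets $K_n\supset W$ increase to $\Gamma$. Normalize them so that $\Psi_n(e)=0$ and $\max_W\|\Psi_n\|=1$. For $x,y\in\Gamma$ and large $n$, the choice $t=xy^{-1}$, $g=y$ gives
$$\|\Psi_n(xy^{-1}x)-2\Psi_n(x)+\Psi_n(y)\|\le\tfrac1n\|\Psi_n(x)-\Psi_n(y)\|.\tag{2}$$

We first show that $B=\{g\in\Gamma:\sup_n\|\Psi_n(g)\|<\infty\}$ is all of $\Gamma$. It contains $W$, and by (2) it is closed under $(x,y)\mapsto xy^{-1}x$. So $B=B^{-1}$, and $T_x(g)=xgx$ permutes $B$ for each $x\in B$. For generators $a,b$,
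$$T_{(ab)^{-1}}T_aT_b(g)=g\,bab^{-1}a^{-1},\qquad T_a(gz)=T_a(g)\,a^{-1}za.\tag{3}$$
Thus the subgroup $\{z:Bz=B\}$ contains the commutators of the generators and is normal. Hence $B$ is a union of cosets of $\Gamma'$. Its image in $\Gamma/\Gamma'$ is invariant under adding $\pm2a_i$ and contains all sums of distinct generators. Therefore $B=\Gamma$.

Along a subsequence, $\|\Psi_n(w)\|=1$ for a fixed $w\in W$. Compose $\Psi_n$ with a norming functional for $\Psi_n(w)$ and take a diagonal limit. We obtain $f:\Gamma\to\mathbb R$ with
$$f(e)=0,\qquad f(w)=1,\qquad f(xy^{-1}x)=2f(x)-f(y).$$
It follows that $f(x^j)=jf(x)$ and $f(T_xg)=f(g)+2f(x)$.

The elements $z$ such that $f(gz)=f(g)+f(z)$ for all $g$ form a subgroup. By (3), it contains the commutators of the generators, it is normal, and $f$ is conjugation-invariant on it. So $f|_{\Gamma'}$ is a conjugation-invariant homomorphism.

Suppose that $\Gamma/\Gamma'$ has finite order $j$. In the quotient of $\Gamma$ by $\ker(f|_{\Gamma'})$, the commutator subgroup is central and of finite index, hence finite by Schur's theorem. It embeds in $\mathbb R$, so it is trivial. Then $j=f(w^j)=0$, a contradiction. Thus $\Gamma/\Gamma'$ is infinite and $\Gamma$ maps onto $\mathbb Z$. $\square$

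*Proof of Theorem 1.* **Necessity.** The first statement follows from Lemma 2. If $(\mu_n)$ straightens, the maps $g\mapsto L_g\mu_n$ show that $G$ is straightenable. So $G$ is left-orderable by Lemma 2 and B.1. Moreover, $\|(L_t-1)\mu\|^2=-\langle(L_t-1)^2\mu,L_t\mu\rangle$, which gives
$$\frac{\|(L_t-1)\mu\|}{\|\mu\|}\le\frac{\|(L_t-1)^2\mu\|}{\|(L_t-1)\mu\|}.\tag{4}$$
Hence $G$ is amenable by B.2.

**Sufficiency.** Let $G$ be locally indicable and $K$ finite. Put $S_1=\{h^{-1}th:h\in K,\ t\in K\setminus\{e\}\}$. As long as $S_j\ne\varnothing$, let $\Gamma_j=\langle S_j\rangle$, choose a surjective homomorphism $\omega_j:\Gamma_j\to\mathbb Z$, and put $S_{j+1}=S_j\cap\ker\omega_j$. These finite sets decrease strictly.

For small $\theta>0$, let $\pi_j$ be the representation of $G$ induced from the character $e^{i\theta\omega_j}$ of $\Gamma_j$. It has a unit vector $v_j$ on which $\Gamma_j$ acts by this character, with $\pi_j(h)v_j\perp\pi_j(h')v_j$ when $h\Gamma_j\ne h'\Gamma_j$. Let $\pi=\bigoplus\pi_j$ and $v=\bigoplus\theta^{2j}v_j$.

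Fix $t\in K\setminus\{e\}$. For $h\in K$, let $s=h^{-1}th$, and let $j$ be such that $s\in S_j\setminus S_{j+1}$. Since $s$ fixes $v_1,\dots,v_{j-1}$,
$$(\pi(t)-1)\pi(h)v=w_h+O(\theta)\|w_h\|,\qquad w_h=\theta^{2j}(e^{i\theta\omega_j(s)}-1)\pi_j(h)v_j\ne0.$$
Also $(\pi(t)-1)w_h=(e^{i\theta\omega_j(s)}-1)w_h=O(\theta)\|w_h\|$.

Two vectors $w_h,w_{h'}$ are orthogonal unless they have the same index $j$ and $h'=h\gamma$ with $\gamma\in\Gamma_j$. In that case $w_{h'}=e^{i\theta\omega_j(\gamma)}w_h$. So for small $\theta$ all their real inner products are nonnegative, and for $F\in\mathcal P(K)$,
$$\Big\|\sum_hF(h)w_h\Big\|\ge|K|^{-1/2}\sum_hF(h)\|w_h\|.$$
Thus $(\pi(t)-1)\pi(F)v\ne0$, and uniformly in $F$,
$$\|(\pi(t)-1)^2\pi(F)v\|\le C_K\theta\,\|(\pi(t)-1)\pi(F)v\|.\tag{5}$$
The map $\Psi(g)=\pi(g)v$ shows that $G$ is straightenable.

Finally, let $G$ be amenable and left-orderable. It is then infinite, and locally indicable by B.1. For fixed $\theta$, the right side of (5) is bounded below on the compact simplex $\mathcal P(K)$. By (1) and Lemma 1(i), some window satisfies (5) with constant $2C_K$. Let $K$ exhaust $G$, choosing $\theta$ so that $C_K\theta\to0$. $\square$

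### A.3 A criterion for untangling

Let $G$ be simply connected and solvable, with a fixed flag. Given positive numbers $\ell_1,\dots,\ell_m$, put $|X|_\ell=\sum\ell_i|X_i|$. Consider the conditions
$$\ell_{i+1}\le\varepsilon\ell_i,\qquad A^{-1}|X|_\ell\le\|X\mu\|\le A|X|_\ell,\qquad\|EX\mu-(\dot\rho(E)X)\mu\|\le\varepsilon|E|\,|X|_\ell.\tag{6}$$

**Lemma 3.** *Suppose that the windows $\mu_n$ satisfy (6) with $A$ fixed, $\varepsilon=\varepsilon_n\to0$, and $\ell$ depending on $n$. Then they untangle, and all three errors are $O(\varepsilon_n)$.*

*Proof:* Constants depend on $A$ and on the compact set $K$. Let $\gamma$ be a path in $G$, and put $E=\gamma^{-1}\gamma'$ and $Z=\rho(\gamma)^{-1}Y$ for a fixed $Y$. The derivative of $L_\gamma Z\mu$ is $L_\gamma(EZ\mu-(\dot\rho(E)Z)\mu)$. Since $\rho$ preserves $|\cdot|_\ell$, integration gives
$$\|L_gX\mu-(\rho(g)X)\mu\|\le\varepsilon\,d(g)\,|X|_\ell.\tag{7}$$

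Write $X^h=\mathrm{Ad}(h^{-1})X$. The operator $\rho(h)\mathrm{Ad}(h^{-1})$ is block triangular, with diagonal blocks $c_i(h)^{-1}$. Its off-diagonal part has norm $O(\varepsilon)$ for $|\cdot|_\ell$. Let $u=F*\mu$, and let $D$ act on $\mathfrak a_i$ as the scalar $\int c_i^{-1}dF$, which is bounded above and below. Then (6) and (7) give
$$Xu=\int L_hX^h\mu\,dF(h)=(DX)\mu+O(\varepsilon|X|_\ell).\tag{8}$$
Similarly, using $\rho(h)\dot\rho(E^h)=\dot\rho(E)\rho(h)$,
$$EXu=\int L_hE^hX^h\mu\,dF(h)=(\dot\rho(E)DX)\mu+O(\varepsilon|E||X|_\ell).$$
As $D$ commutes with $\dot\rho$, the vector $u$ satisfies (6), and hence (7), with larger constants. This proves flattening.

If $X$ is fixed and $X_i$ is its first nonzero component, then $|X-X_i|_\ell=O_X(\varepsilon)|X|_\ell$. By (8), both $Xu$ and $X\mu$ are positive multiples of $X_i\mu$ up to a relative error $O_X(\varepsilon)$. This proves disentangling.

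Now write $t\in K\setminus\{e\}$ as $\exp X_1\cdots\exp X_m$, where $X=\sum X_i$ is nonzero and bounded. Let $g_i(s)=\exp X_1\cdots\exp X_{i-1}\exp(sX_i)$, so that $\rho_i(g_i(s))=\rho_i(t)$. By (7) for $u$,
$$(L_t-1)u=\sum_i\int_0^1L_{g_i(s)}X_iu\,ds=(\rho(t)X)u+O(\varepsilon|X|_\ell).$$
This has norm at least $c|X|_\ell$. Applying (7) again,
$$(L_t-1)^2u=\big((\rho(t)-1)\rho(t)X\big)u+O(\varepsilon|X|_\ell).$$
Since $\|\rho_i(t)-1\|\le C\sum_{j<i}|X_j|$, the first term has norm at most $C\sum_i\sum_{j<i}\ell_i|X_j|=O(\varepsilon|X|_\ell)$. This proves straightening. $\square$

### A.4 Proofs of Theorem 2 and of the Proposition

The implications $2\Rightarrow3\Rightarrow5$ and $2\Rightarrow4$ are immediate.

**$5\Rightarrow1$.** By Lemma 2, $G$ is locally indicable, so it contains no circle. By B.3 it is simply connected, and if it is not solvable then $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)$. In that case there is a homomorphism $\widetilde{SL}_2(\mathbb R)\to G$ with central kernel. By B.4, $G$ then contains a nontrivial finitely generated perfect group, a contradiction.

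**$4\Rightarrow1$.** Fix $X\ne0$ and $T>0$, and use the features $\delta_{\exp sX}$ for $0\le s\le T$. The vectors $XL_{\exp sX}\mu_n=L_{\exp sX}X\mu_n$ have equal norms and asymptotically equal directions. Integrating in $s$,
$$\|(L_{\exp TX}-1)\mu_n\|=(T-o(1))\|X\mu_n\|.$$
So $\exp TX\ne e$, and $G$ contains no circle. Also $\limsup\|X\mu_n\|/\|\mu_n\|\le2/T$ for every $T$, so $G$ is amenable. We conclude by B.3.

**$1\Rightarrow2$.** Take a flag given by a composition series, and let $\delta>0$. We build one vector for each quotient of the flag.

Fix $i$, and let $\pi$ be the representation of $G$ on $L^2(G/G_{i+1};\mathbb C)$. Diagonalize the vector group $G_i/G_{i+1}$, so that $X\in\mathfrak a_i$ acts as multiplication by $\sqrt{-1}\,\langle\xi,X\rangle$. This subgroup is closed and noncompact, so the spectral measure has no atom at $\xi=0$. Let $\Lambda$ be multiplication by $|\xi|$, and let $\mathcal R_X=X\Lambda^{-1}$ be the Riesz transform. Then
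$$\|\mathcal R_X\|\le|X|,\qquad\pi(g)\Lambda\pi(g)^{-1}=c_i(g)\Lambda,\qquad\pi(g)\mathcal R_X\pi(g)^{-1}=\mathcal R_{\rho_i(g)X}.$$

The group $G/G_{i+1}$ is amenable, so $\pi$ has almost invariant unit vectors. Restrict such a vector to a large spectral annulus, convolve it with a fixed smooth window, and normalize. This gives a smooth unit vector $w$, with spectrum in an annulus, such that $\|Ew\|\le\delta|E|$ for all $E\in\mathfrak g$.

Put $v_i=\Lambda^{-1}w$. It is smooth because $\pi(g)v_i=c_i(g)^{-1}\Lambda^{-1}\pi(g)w$. For $X\in\mathfrak a_i$ we have $\pi(g)Xv_i=\mathcal R_{\rho_i(g)X}\pi(g)w$. Differentiating,
$$\|EXv_i-(\dot\rho(E)X)v_i\|=\|\mathcal R_XEw\|\le\delta|E||X|.$$
The quadratic form $\|Xv_i\|^2=\|\mathcal R_Xw\|^2$ on $\mathfrak a_i$ has trace $1$. Any limit of these forms as $\delta\to0$ is $\rho_i$-invariant, so it equals $|X|^2/\dim\mathfrak a_i$ by irreducibility. For small $\delta$ we therefore have $|X|/2\le\|Xv_i\|\le|X|$ on $\mathfrak a_i$.

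Now put $\ell_i=\eta^i$ and $v=\bigoplus\ell_iv_i$. Since $\mathfrak g_{i+1}$ annihilates $v_i$, the $i$-th component of $Xv$ is
$$\ell_iX_iv_i+\ell_i\sum_{j<i}X_jv_i.$$
The second term and its derivative along any unit $E$ are $O_\delta(\eta|X|_\ell)$. If $\eta$ is small enough in terms of $\delta$, then $v$ satisfies (6) with $\varepsilon=2\delta$ and with $A$ depending only on $m$.

These inequalities involve only the Gram matrix of the first and second derivatives of $v$. By Lemma 1(ii), they hold with doubled constants for a nonnegative function in $C_c^\infty(G)$. Normalize its mass, rescale $\ell$ accordingly, let $\delta\to0$, and apply Lemma 3. $\square$

*Proof of the Proposition.* Let $\nabla_E$ be the compression of $E$ to $\mathfrak gu$. It is skew-symmetric, and it is the Levi-Civita connection of the orbit in a left-invariant frame. Thus
$$R(E,E')=[\nabla_E,\nabla_{E'}]-\nabla_{[E,E']},\qquad[X,Y]u=\nabla_X(Yu)-\nabla_Y(Xu).$$
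Let $\kappa$ be the supremum in the statement, and assume $\kappa\le1$. Choose $H,E_\pm$ with $[H,E_\pm]=\pm2E_\pm$ and $[E_+,E_-]=H$. The commutator $[\nabla_H,\nabla_{E_\pm}]$ is orthogonal to $\nabla_{E_\pm}$ for the Hilbert–Schmidt product. So the first identity gives $\nabla_{E_\pm}=O(\kappa)$, and then $\nabla_H=O(\kappa)$. By the second identity, $M=\max(\|Hu\|,\|E_+u\|,\|E_-u\|)$ satisfies $0<M\le C\kappa M$. $\square$

### A.5 Iteration must drift

**Lemma 4.** *Let $\nu$ be a local window such that $\mu_n=\nu^{*n}$ disentangles. In particular $G$ is simply connected and solvable.*

*(i) Let $\mathfrak b\ne0$ be an ideal and $M_n=\max\{\|X\mu_n\|:X\in\mathfrak b,\ |X|=1\}$. Any subsequential limit $p$ of the seminorms $\|X\mu_n\|/M_n$ on $\mathfrak b$ is Euclidean and nonzero, and satisfies $p(\mathrm{Ad}(h^{-1})X)=\gamma(h)p(X)$ for some $\gamma(h)>0$.*

*(ii) Every dilation factor $c$ satisfies $\int c^{-1}\nu\le1$.*

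*Proof:* (i) Fix $h$. The linear maps $X\mapsto X\mu_n/M_n$ and $X\mapsto XL_h\mu_n/M_n$ are uniformly bounded on $\mathfrak b$. A limit of their joint Gram matrices defines linear maps $B,B'$ into a Euclidean space, with $|BX|=p(X)$ and $|B'X|=p(\mathrm{Ad}(h^{-1})X)$. They have the same nonzero rank. Disentangling gives $\langle BX,B'X\rangle=|BX||B'X|$ for all $X$.

If the rank is at least two, comparing $X$, $Y$ and $X+Y$ with $BX,BY$ independent shows that $B'=\gamma B$. If the rank is one, $B$ and $B'$ map into the same line. They are then linear forms with nonnegative product, and again $B'=\gamma B$. In both cases $\gamma>0$.

(ii) Choose $\mathfrak b$ minimal among the ideals that have a composition factor with dilation factor $c$. By minimality, every nonzero quotient of the $G$-module $\mathfrak b$ has such a composition factor. By (i), $G$ acts conformally on $\mathfrak b/\ker p$. Hence $\gamma=c^{-1}$ for every limit $p$.

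Along a subsequence defining $p$, choose $X\in\mathfrak b$ with $|X|=p(X)=1$. We have $X\mu_{n+1}=\int XL_h\mu_n\,\nu(h)\,dh$, and the integrands are asymptotically parallel, uniformly in $h$. So
$$M_{n+1}\ge(1-o(1))\int\|(\mathrm{Ad}(h^{-1})X)\mu_n\|\,\nu(h)\,dh=\Big(\int c^{-1}\nu+o(1)\Big)M_n.$$
As every subsequence has such a further subsequence, $\liminf M_{n+1}/M_n\ge\int c^{-1}\nu$. But $M_n$ is bounded, because
$$\|(L_g-1)\mu_n\|_2\le\|L_g\nu-\nu\|_1\|\mu_{n-1}\|_2\le C\,d(g)\|\nu\|_2.\qquad\square$$

### A.6 Proof of Theorem 3

Write $\mu_n=\nu^{*n}$.

**First-order estimates.** Suppose that $G$ is noncompact with polynomial growth of degree $D$. For all $g$ and $n\ge2$,
$$\|(L_g-1)\mu_n\|_1\le C\,d(g)\,n^{-1/2},\qquad\|(L_g-1)\mu_n\|_2\le C\,d(g)\,n^{-1/2-D/4}.\tag{9}$$
For $d(g)\le1$, this follows from B.6 and the identity
$$(L_g-1)\mu_n=\int(L_g\nu-\nu)(h)\,(L_h-1)\mu_{n-1}\,dh.$$
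For larger $g$, subdivide a geodesic.

By B.6, $\mu_n$ gives mass at least $3/4$ to a ball of radius $R\sqrt n$ around $e$. If $d(g)>2R\sqrt n$, then $L_g\mu_n$ gives this ball mass at most $1/4$. So $\|(L_g-1)\mu_n\|_2\ge cn^{-D/4}$ by Cauchy–Schwarz. Call $t$ *undistorted* if $d(t^j)\ge cj$ for all $j\ge1$. Taking $g=t^j$ with $j$ of order $\sqrt n$, we get
$$\|(L_t-1)\mu_n\|_2\ge c_t\,n^{-1/2-D/4}\qquad\text{for undistorted }t.\tag{10}$$

**Necessity.** Suppose that $(\mu_n)$ disentangles. By symmetry and Lemma 4, $\int\frac12(c_i+c_i^{-1})\nu\le1$, so every $c_i$ equals $1$. By B.5, $G$ has polynomial growth.

Apply Lemma 4(i) with $\mathfrak b=\mathfrak g$. Since all dilation factors are trivial, $\gamma=1$. The solvable Lie algebra $\mathfrak g/\ker p$ thus has an invariant inner product, so it is abelian and $p$ vanishes on $[\mathfrak g,\mathfrak g]$. On the other hand, (9) and (10) give $p(X)>0$ whenever $\exp X$ is undistorted. It remains to find such an $X$ in $[\mathfrak g,\mathfrak g]$ when $\mathfrak g$ is not nilpotent.

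Let $\mathfrak k\ne0$ be the term at which the lower central series stabilizes, and let $\mathfrak m$ be maximal among the ideals of $\mathfrak g$ properly contained in $\mathfrak k$. Then $\mathfrak a=\mathfrak k/\mathfrak m$ is an irreducible abelian ideal of $\mathfrak g/\mathfrak m$, with $[\mathfrak g,\mathfrak a]=\mathfrak a$. So some $\mathrm{ad}\,H$ acts on $\mathfrak a$ as a nonzero complex scalar, while it is nilpotent on $\mathfrak g/\mathfrak k$. Its generalized kernel $\mathfrak h$ in $\mathfrak g/\mathfrak m$ is a subalgebra, and $\mathfrak g/\mathfrak m=\mathfrak h\ltimes\mathfrak a$.

Since $G$ is simply connected, this gives an affine action of $G$ on $\mathfrak a$. It is isometric because the dilation factors are trivial. For $X\in\mathfrak k\setminus\mathfrak m$, the element $\exp X$ acts as a nonzero translation. It is therefore undistorted, a contradiction.

**Sufficiency.** Let $G$ be simply connected and nilpotent. We verify (6) for the lower central series, where $\rho$ is trivial. Derivative estimates of this kind are classical for heat kernels, and related ones for densities are in Alexopoulos (2002). We give a direct argument.

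Identify $G$ with $\mathfrak g$ by the exponential map. Put $r=\sqrt n$ and $\delta_rx=\sum r^ix_i$, and consider the group law $x\circ y=\delta_r^{-1}(\delta_rx\cdot\delta_ry)$. It is polynomial and preserves Lebesgue measure. Its coefficients are polynomials in $1/r$, so they converge as $n\to\infty$. Let $Q_n(x)=r^D\mu_n(\delta_rx)$.

Fix $k>2m(\dim G+3)$ and write $n=n_1+\dots+n_k$ with $n_j\ge n/2k$. Then $Q_n=q_1*\dots*q_k$ for the law $\circ$, where $q_j(x)=r^D\mu_{n_j}(\delta_rx)$. By B.5, B.6 and (9), uniformly in $n$,
$$q_j(x),\ Q_n(x)\le Ce^{-c|x|^{2/m}},\qquad\|q_j(y^{-1}\circ\cdot)-q_j\|_1\le C|y|^{1/m}\quad(|y|\le1).$$
Let $f_\eta$ be a Euclidean mollifier at scale $\eta\le1$, and let $b_j=q_j-f_\eta*q_j$. Then $\|b_j\|_1\le C\eta^{1/m}$ and
$$Q_n=b_1*\dots*b_k+\sum_jb_1*\dots*b_{j-1}*f_\eta*q_j*\dots*q_k.$$
Each term of the sum is an integral of two-sided translates of $f_\eta$ against measures whose moments are uniformly bounded. Translations are polynomial maps of Jacobian $1$, so the derivatives of order $M$ of each term have $L^1$ norm at most $C_M\eta^{-M}$. Hence
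$$|\widehat Q_n(\xi)|\le C\eta^{k/m}+C_M(\eta|\xi|)^{-M}.$$
For $|\xi|\ge1$, the choice $\eta=|\xi|^{-1/2}$ gives $|\widehat Q_n(\xi)|\le C|\xi|^{-k/2m}$. So $Q_n$ is bounded in $C^3$. By interpolation on unit balls, its derivatives of order at most two are bounded by $Ce^{-c'|x|^{2/m}}$.

Let $\tilde Y$ be the generator of left $\circ$-translation along $Y$. It is a polynomial vector field with coefficients $O(|Y|)$. With $Y=\delta_r^{-1}X$ and $Z=\delta_r^{-1}E$,
$$\|X\mu_n\|=r^{-D/2}\|\tilde YQ_n\|,\qquad\|EX\mu_n\|=r^{-D/2}\|\tilde Z\tilde YQ_n\|.$$
As $|Z|\le|E|/r$, the upper bounds in (6) hold with $\ell_i=r^{-i-D/2}$ and $\varepsilon=C/r$.

If the lower bound failed, we would have $\|\tilde Y_nQ_n\|\to0$ along a subsequence, with $|Y_n|=1$. A further subsequence of $Q_n$ converges in $C^1$ to a probability density that vanishes at infinity. This density is invariant under a nontrivial one-parameter subgroup of the limit law. That is impossible, since the orbits of such a subgroup are unbounded. So Lemma 3 applies.

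Finally, any $t\notin[G,G]$ is undistorted, and $\|\mu_n\|_2\le Cn^{-D/4}$. By (4) and (10), its straightening error is at least $cn^{-1/2}$. $\square$

### A.7 Proof of Theorem 4

**Necessity.** Lemma 4 gives $\int e^{-\alpha}\nu\le1$ for every weight $\alpha$. Let $s_0$ be the mean of the projection of $\nu$ to $\mathbb R^k$. Since $\nu$ has a density and $\alpha\ne0$, Jensen's inequality is strict, and $\alpha(s_0)>0$.

**Sufficiency.** Perturb $s_0$ so that the positive numbers $\alpha(s_0)$ are distinct. Let $\nu$ be a smooth window whose support projects into a small ball around $s_0$, and let $\mu_n=\nu^{*n}$. For a linear form $\gamma$ on $\mathbb R^k$, put $\lambda_\gamma=\int e^{-\gamma}\nu$.

All weights exceed some $c>0$ on the support of $\nu$. The numbers $\lambda_\alpha$ are distinct, and $\lambda_{\alpha+\alpha'}<\lambda_\alpha<1$ for all weights $\alpha,\alpha'$. Listing $\mathbb R^k$ first, and then the $\mathfrak n_\alpha$ by decreasing $\lambda_\alpha$, therefore gives a flag. We verify (6) with
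$$\ell_0=n^{-1/2-k/4}\ \text{ on }\mathbb R^k,\qquad\ell_\alpha=\lambda_\alpha^nn^{-k/4}\ \text{ on }\mathfrak n_\alpha,\qquad\varepsilon=Cn^{-1/2}.$$

Use the coordinates $g=sy$ with $s\in\mathbb R^k$ and $y\in N$, in which Haar measure is $ds\,dy$. Put $\nu_\gamma=e^{-\gamma}\nu/\lambda_\gamma$ and $f_\gamma=\nu_\gamma^{*n}=e^{-\gamma}\mu_n/\lambda_\gamma^n$. Let $\tilde Y$ generate left translation in the variable $y$. For $H\in\mathbb R^k$ and $X\in\mathfrak n_\alpha$,
$$H\mu_n=-\partial_Hf_0,\qquad X\mu_n=\lambda_\alpha^n\,\tilde Y_sf_\alpha,\quad\text{where }Y_s=\rho(s)^{-1}X.\tag{11}$$

*Upper bounds.* In a product $s_1y_1\cdots s_jy_j$ of elements of $\operatorname{supp}\nu$, the $N$-coordinate is a product of conjugates of the $y_i$, of sizes $O(e^{-c(j-i)})$. So it stays in a fixed compact set $B$. Let $W_j$ be the projection to $\mathbb R^k$ of the random walk with law $\nu_\gamma$. Writing $\nu_\gamma^{*j}$ as an average of the functions $L_{s'}L_{y'}\nu_\gamma$ with $y'\in B$, we get for every partial derivative $\partial$
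$$|\partial\nu_\gamma^{*j}(s,y)|\le C_\partial\,\mathbb P(|W_{j-1}-s|\le C)\,\mathbf 1_B(y).\tag{12}$$
These derivatives are therefore bounded in $L^\infty$ and in $L^1_sL^2_y$, uniformly in $j$.

Let $j=\lfloor n/2\rfloor$ and $f=\nu_\gamma^{*(n-j)}$. For $y'\in B$ we have $L_{y'}f(s,y)=f(s,(s^{-1}y'^{-1}s)y)$. For the values of $s$ in the support of $f$, the conjugate of $y'^{-1}$ is exponentially small in $n$, together with its $s$-derivatives. So $L_{y'}f-f$ is exponentially small in $C^2$, and it is supported on a set of volume $O(n^k)$.

Up to such errors, $f_\gamma=\nu_\gamma^{*j}*f$ is the convolution in $s$ of $f$ with the density $\sigma_j$ of $W_j$. Since $\sigma_1$ is smooth and compactly supported, Plancherel's theorem gives $\|\partial^a\sigma_j\|_2\le Cn^{-|a|/2-k/4}$. By Young's inequality,
$$\|\partial_s^a\partial_y^bf_\gamma\|_2\le Cn^{-|a|/2-k/4}\qquad(|a|+|b|\le2).$$
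With (11), this gives $\|X\mu_n\|\le C|X|_\ell$. For unit vectors $H,H'\in\mathbb R^k$, $X\in\mathfrak n_\alpha$ and $X'\in\mathfrak n_{\alpha'}$, it also gives
$$HH'\mu_n=O(n^{-1/2}\ell_0),\qquad HX\mu_n=(\dot\rho(H)X)\mu_n+O(n^{-1/2}\ell_\alpha),$$
$$X'X\mu_n=O(\lambda_{\alpha+\alpha'}^n),\qquad XH\mu_n=HX\mu_n+[X,H]\mu_n=O(\ell_\alpha).$$
The last two are exponentially smaller than $\ell_\alpha$ and $\ell_0$ respectively. This proves the last inequality of (6).

*Lower bound.* Let $\gamma$ range over $0$ and the weights, and let $m_\gamma$ be the mean of $W_1$ under $\nu_\gamma$. These means are distinct, because $\log\lambda_\gamma$ is strictly convex. Choose $R$ so that each $f_\gamma$ has mass at least $3/4$ on $\{|s-nm_\gamma|<R\sqrt n\}$. Put
$$U_\gamma=\{|s-nm_\gamma|<3R\sqrt n\}\times B,$$
a set of volume $O(n^{k/2})$.

Given $X\in\mathfrak g$, choose $\gamma$ maximizing $\ell_\gamma|X_\gamma|$. By (11), (12) and Hoeffding's inequality, the other components of $X$ contribute $o(|X|_\ell)$ to $\|X\mu_n\|_{L^2(U_\gamma)}$.

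If $\gamma=0$, comparing $f_0$ with its shift by $2R\sqrt n$ in the direction of $X_0$ gives
$$\|X_0\mu_n\|_{L^1(U_0)}\ge c\,n^{-1/2}|X_0|.$$
If $\gamma=\alpha$, note that for some fixed $T$ and every unit $Y\in\mathfrak n$, the element $\exp TY$ moves $B$ off itself. Hence $\|\tilde Y\phi\|_1\ge c|Y|\|\phi\|_1$ for $\phi$ supported in $B$. Applying this for each $s$ gives
$$\|X_\alpha\mu_n\|_{L^1(U_\alpha)}\ge c\lambda_\alpha^n|X_\alpha|.$$
In both cases Cauchy–Schwarz yields $\|X_\gamma\mu_n\|_{L^2(U_\gamma)}\ge c\,\ell_\gamma|X_\gamma|$. So $\|X\mu_n\|\ge c|X|_\ell$, and Lemma 3 applies. $\square$

## Appendix B. Supplementary material

**Proposition B.1** (Burns and Hale, 1972; Witte Morris, 2006). Locally indicable groups are left-orderable. Amenable left-orderable discrete groups are locally indicable.

**Proposition B.2** (Reiter, Hulanicki). A locally compact group is amenable if and only if $L^2(G)$ has unit vectors that are almost invariant on any given compact set. They can then be chosen nonnegative, continuous and compactly supported. Solvable groups are amenable.

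**Proposition B.3** (classical structure theory). A connected Lie group with no circle subgroup is simply connected. If it is not solvable, its Levi factor is noncompact, so it is not amenable and its Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$.

**Proposition B.4** (Thurston, 1974; Bergman, 1991). The group $\langle a,b,c\mid a^2=b^3=c^7=abc\rangle$ is nontrivial and perfect, and it embeds in $\widetilde{SL}_2(\mathbb R)$.

**Proposition B.5** (Guivarc'h, 1973). Let $G$ be a connected Lie group such that all eigenvalues of all $\mathrm{Ad}(g)$ have modulus one. Then $G$ is unimodular, and its balls of radius $r\ge1$ have volume comparable to $r^D$ for some integer $D$. If $G$ is simply connected and nilpotent, then for the lower central series $D=\sum i\dim\mathfrak a_i$, and
$$C^{-1}d(\exp X)\le\sum_i|X_i|^{1/i}\le C\,(1+d(\exp X)).$$

**Proposition B.6** (Hebisch and Saloff-Coste, 1993, Theorem 5.1). Let $G$ be a connected Lie group of polynomial growth of degree $D$. Let $\nu$ be a bounded, symmetric, compactly supported probability density, bounded below by a positive constant near $e$. Then for $n\ge2$ and $h$ in a fixed compact set,
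$$\nu^{*n}(x)\le Cn^{-D/2}e^{-d(x)^2/Cn},\qquad|\nu^{*n}(hx)-\nu^{*n}(x)|\le Cn^{-(D+1)/2}e^{-d(x)^2/Cn}.$$
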